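# The Exact Asymptotic Regret of Anytime Batched Bandits on Every Static Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime batched bandit policy does not know the horizon and sees its feedback only at prescribed times $t_1<t_2<\cdots$. Jin et al. (2021) attained the Lai–Robbins constant on one such grid, with $O(\log\log T\cdot\mathrm{ilog}^\alpha T)$ batches, and showed that $O(\log\log T)$ batches are too few. We determine the optimal asymptotic regret, including its leading constant, on every static grid and on every slowly varying scale. Unless some batches are very short, the optimal coefficient of $\log T$ is the Lai–Robbins constant times the *two-step* ratio $\limsup_j\log t_{j+2}/\log t_j$. It follows that every budget $\omega(\log\log T)$ suffices for asymptotic optimality, and that $b\log\log T$ static batches cost exactly a factor $e^{2/b}$. With fewer batches, regret $O(\log^pT)$ takes $(1+o(1))\log\log\log T/\log p$ batches for $p>1$, and subpolynomial regret takes $\log^*T+O(1)$. The results hold for all regular one-parameter exponential families and for nonparametric bounded rewards, with any number of optimal arms.

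## 1 Introduction

In a $K$-armed bandit problem, a learner pulls an arm $A_t$ at each step and receives a reward with mean $\mu_{A_t}$. Its regret after $T$ steps is

$$R_T=T\mu^*-\mathbb E\Big[\sum_{t=1}^T\mu_{A_t}\Big],\qquad \mu^*=\max_i\mu_i .$$

For exponential families, Lai & Robbins (1985) proved that a policy with subpolynomial regret on all instances satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{i:\mu_i<\mu^*}\frac{\mu^*-\mu_i}{\mathrm{kl}(\mu_i,\mu^*)}.\tag{1}$$

The standard policies that match (1) update after every pull. A clinical trial with scheduled interim analyses cannot do so. Its outcomes arrive only at the points of a static grid $\mathcal T=\{t_1<t_2<\cdots\}$, and its final size may be unknown.

Jin et al. (2021) studied this setting for exponential families with bounded variance and a unique best arm. Their algorithm BABA matches (1) on a specially designed grid with $O(\log\log T\cdot\mathrm{ilog}^\alpha T)$ batches, where $\mathrm{ilog}^\alpha$ is the logarithm iterated a constant number $\alpha$ of times. They also proved that no static grid with $O(\log\log T)$ batches permits matching (1). Two questions remain.

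*Given an arbitrary grid, what is the smallest regret achievable on it?*

*Given an arbitrary batch budget, possibly far below $\log\log T$, what regret does the best grid allow?*

We answer both through an explicit quantity $\rho_f(\mathcal T)$, defined in (3), which depends only on the grid and on the scale $f$ against which regret is measured.

**Contributions.**

- **(Upper Bound)** From any sequential policy with regret $(c+o(1))\log T$, we construct a policy on $\mathcal T$ with regret at most $(\rho_f(\mathcal T)\,c+o(1))f(T)$. The rewards need only have finite means.
- **(Lower Bound)** In convex models, including the model of (1), the factor $\rho_f(\mathcal T)$ is unavoidable at every instance. The proof shows that a policy with logarithmic regret must explore two batches ahead.
- **(Batch Complexity)** The matching bounds give the trade-off below, where $C$ is the right-hand side of (1).

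| Regret on every instance | Static batches, necessary and sufficient |
|---|---|
| $(C+o(1))\log T$ | any $\omega(\log\log T)$ |
| $(\gamma C+o(1))\log T$, $\gamma>1$ | $(2/\log\gamma+o(1))\log\log T$ |
| $O(\log^pT)$, $p>1$ | $(1/\log p+o(1))\log\log\log T$ |
| $T^{o(1)}$ | $\log^*T+O(1)$ |

## 2 Preliminaries

We begin with related work, then describe the reward models and define $\rho_f$.

### 2.1 Previous Results

**MAB.** Burnetas & Katehakis (1996) extended (1) to general reward classes, and Graves & Lai (1997) extended it to structured models. Matching sequential policies are known for exponential families (Cappé et al., 2013), bounded rewards (Honda & Takemura, 2010; Garivier et al., 2022) and heavy tails (Agrawal et al., 2021). Ramdas (2026) characterizes the reward classes that admit one.

**Batched MAB.** Perchet et al. (2016) and Gao et al. (2019) study regret rates when the horizon is known. In that setting a constant expected number of adaptive batches gives asymptotic optimality for two-armed and linear bandits (Jin et al., 2020; Ren et al., 2024). Qiao & Wu (2026) give finite-time bounds for prescribed batch sizes, which concern orders of magnitude rather than leading constants.

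**Anytime Algorithms.** Besson & Kaufmann (2018) analyze the losses caused by doubling tricks. Kalkanlı & Özgür (2021) obtain $O(\log T)$ regret with $O(\log\log T)$ adaptively chosen batches in expectation. The closest work to ours is Jin et al. (2021).

**Borrowed Ideas.** The pattern of testing, falling back on heavier exploration, and then committing comes from BABA. Running a base policy on stored samples is a device from learning with delays (Joulani et al., 2013). In the sequential setting, Ramdas (2026) extracts tests from a policy, repeats tests on disjoint blocks, and compares the surviving arms by accurate mean estimates. Our algorithm has steps of all three kinds. Median-of-means estimates were used in bandits by Bubeck et al. (2013). Our lower bound adapts the Bretagnolle–Huber argument (see Lattimore & Szepesvári, 2020, Chapter 14). The need for an extra stage has a classical analogue in multistage testing (Lorden, 1983).

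### 2.2 Reward Models

An *instance* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of laws on a measurable space. A pull of arm $i$ yields an independent outcome $X\sim\nu_i$ and a reward $r(X)$, where $r$ is known and $\nu_i$-integrable. Usually $r(x)=x$. We write $\mu_i$ for the mean reward, $\Delta_i=\mu^*-\mu_i$, $\Delta_{\min}$ for the least positive gap, and $\mathcal O(\nu)$ for the set of optimal arms. The number of pulls of arm $i$ up to time $T$ is $N_i(T)$.

A *grid* is an infinite set of positive integers $t_1<t_2<\cdots$, and $t_0=0$. A policy *runs on* the grid if, for $t_j<t\le t_{j+1}$, the arm $A_t$ is a function of the first $t_j$ outcomes and an independent random seed. Sequential policies are those that run on $\mathbb N$. No policy knows $T$. The *rate* of a policy $\pi$ is $c_\pi(\nu)=\limsup_TR^\pi_T(\nu)/\log T$.

A *model* $\mathcal M$ is a set of instances. A policy is *consistent* if $R_T(\nu)=O(T^\epsilon)$ for all $\nu\in\mathcal M$ and $\epsilon>0$. Let $\mathrm{Alt}(\nu)$ be the set of $\lambda\in\mathcal M$ with $\lambda_i=\nu_i$ for all $i\in\mathcal O(\nu)$ and $\mu^*(\lambda)>\mu^*(\nu)$. With the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$, the Graves–Lai constant is

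$$C(\nu)=\inf\Big\{\sum_{i\notin\mathcal O(\nu)}\Delta_ix_i:\ x_i\in[0,\infty),\ \sum_{i\notin\mathcal O(\nu)}x_i\,\mathrm{KL}(\nu_i,\lambda_i)\ge1\ \ \forall\lambda\in\mathrm{Alt}(\nu)\Big\}.\tag{2}$$

A policy is *asymptotically optimal* if $c_\pi(\nu)\le C(\nu)<\infty$ for all $\nu\in\mathcal M$. A model is *attainable* if it has such a sequential policy. It is *convex* if one of the following holds.

- **(C1)** For $\nu,\lambda\in\mathcal M$ and $s\in(0,1)$, the instance $((1-s)\nu_i+s\lambda_i)_{i\le K}$ lies in $\mathcal M$.
- **(C2)** We have $r(x)=x$, all arms belong to one canonical one-parameter exponential family with open natural parameter space, and the mean vectors of $\mathcal M$ form a convex set.

**Two Examples.** Let $\mathcal M=\mathcal D^K$, where $\mathcal D$ is an exponential family as in (C2) or the set of all laws on $[0,1]$. Both models are convex. For a suboptimal arm $i$, let $\mathcal K_i>0$ be the infimum of $\mathrm{KL}(\nu_i,P)$ over $P\in\mathcal D$ with mean above $\mu^*$. In each model, there is an anytime sequential policy with $\limsup_T\mathbb EN_i(T)/\log T\le1/\mathcal K_i$ for every instance and suboptimal arm (Cappé et al., 2013, Theorem 1; Garivier et al., 2022, Theorem 4).

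Alternatives that change a single arm force $x_i\ge1/\mathcal K_i$ in (2). Hence $c_\pi\le\sum_i\Delta_i/\mathcal K_i\le C$. The classical lower bound, which is also the case $\mathcal T=\mathbb N$ of Theorem 3, gives $C\le c_\pi$. So both models are attainable and $C(\nu)=\sum_i\Delta_i/\mathcal K_i$. For exponential families this is the constant in (1).

### 2.3 Notations

The number of batches begun by time $T$ is $B(T)=\min\{j:t_j\ge T\}$. We write $\lfloor x\rfloor_{\mathcal T}$ for the largest grid point that is at most $x$, or $0$ if there is none. The number of logarithms needed to bring $T$ to at most $1$ is $\log^*T$.

A *scale* is a nondecreasing unbounded function $f:\{0,1,\dots\}\to[1,\infty)$ with $f(2T)/f(T)\to1$. We regard $\log^pT$ as a scale by truncating it below at $1$. For integers $z\ge2$ and $\kappa\ge1$, put

$$y(z)=\lfloor z\rfloor_{\mathcal T},\qquad u_\kappa(z)=\lfloor y(z)-\kappa\log z\rfloor_{\mathcal T}.$$

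Thus $y(z)$ is the latest update by time $z$, and $u_\kappa(z)$ is the latest update that leaves room for $\kappa\log z$ pulls before $y(z)$. Define

$$\rho_f(\mathcal T)=\sup_{\kappa\ge1}\ \limsup_{z\to\infty}\ \frac{\log z}{f(u_\kappa(z))}\,\mathbb 1\{f(y(z))\le\kappa\log z\}\ \in[0,\infty].\tag{3}$$

The following facts, proved in Appendix A, make (3) easy to evaluate.

**Proposition 1.**

1. *Every scale is $T^{o(1)}$. Every nonnegative function on $\mathbb N$ that is $O(T^\epsilon)$ for all $\epsilon>0$ is bounded above by a scale.*
2. *If $\rho_f<\infty$, then $\log z=O(f(y(z)))$, and hence $\log t_{j+1}=O(f(t_j))$. If $\log t_{j+1}=o(f(t_j))$, then $\rho_f=0$.*
3. *Let $\theta_m=\limsup_j\log t_{j+m}/\log t_j$. Then $1\le\theta_1\le\theta_2\le\rho_{\log}\le\theta_1^2$. If $(t_{j+1}-t_j)/\log t_j\to\infty$, then*
$$\rho_{\log}(\mathcal T)=\limsup_{j\to\infty}\frac{\log t_{j+2}}{\log t_j}.$$

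## 3 The Proposed Algorithm

### 3.1 Overview

The inputs are a sequential policy $\pi$, a grid $\mathcal T$, and a scale $f$ with $\rho:=\rho_f(\mathcal T)<\infty$. Epoch $k$ selects an arm $a_k$ to be exploited at times in $(2^k,2^{k+1}]$. It simulates many short runs of $\pi$, lets them vote for a shortlist, and compares the shortlisted arms directly. The parameters defined here do not depend on the instance.

**Deadlines.** Let $L_k=k\log2$ and $y_k=y(2^k)$. By (3), for each fixed $\kappa$, all large $k$ satisfy $f(y_k)>\kappa L_k$ or $L_k\le(\rho+1/\kappa)f(u_\kappa(2^k))$. We can therefore choose integers $\kappa_k\to\infty$ slowly enough that, with $u_k=u_{\kappa_k}(2^k)$, all large $k$ satisfy

$$f(y_k)>\kappa_kL_k\qquad\text{or}\qquad L_k\le(\rho+1/\kappa_k)f(u_k).\tag{4}$$

Epoch $k$ is *direct* if the first inequality holds, and *screened* otherwise. A direct epoch has the single deadline $y_k$. A screened epoch has the deadlines $p_k=\lfloor u_k/2\rfloor_{\mathcal T}$, $u_k$ and $y_k$.

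**Sample Sizes.** Along screened epochs, (4) gives $u_k\to\infty$ and $\log k\le\log f(u_k)+O(1)=o(\log u_k)$. So there are nondecreasing integers $H_k\to\infty$ such that, for large $k$,

$$H_k^8\le\min\{k,\kappa_k\},\qquad\text{and}\qquad H_k^8\log k\le\log u_k\ \text{ if $k$ is screened}.\tag{5}$$

Set

$$q_k=\lceil3H_k^2\log k\rceil,\qquad G_k=q_kH_k,\qquad F_k=(16k+1)H_k .$$

By (5), $F_k=O(k^2)$ and $F_k=o(\kappa_kL_k)$. Along screened epochs, $G_k=o(\log u_k)$, and Proposition 1(2) at $z=\lfloor u_k/2\rfloor$ gives $\log u_k=O(f(p_k))$. Consequently

$$F_k=o(f(y_k))\ \text{ along direct epochs},\qquad G_k=o(f(p_k))\ \text{ along screened epochs}.\tag{6}$$

Along screened epochs we also have $F_k=u_k^{o(1)}$ and, eventually, $y_k-u_k\ge\kappa_kL_k$. Since $f(T)=o(T)$, all large $k$ satisfy

$$2KF_k\le y_k,\qquad\text{and if $k$ is screened,}\quad 2KG_k\le p_k,\quad 2KF_k\le u_k,\quad KF_k\le y_k-u_k.\tag{7}$$

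Let $w(h)=\log h-2\log\log h$. Fix $k_0\ge4$ such that (4), (5), (7), $H_k\ge3$ and $w(H_k)\ge K+2$ hold for all $k\ge k_0$. Only these epochs are used.

**Probes.** A *probe of length $h$* runs a fresh copy of $\pi$ for $h$ steps and votes for the arm it pulled most often. Its *weight* is $w(h)$. All ties are broken by index.

We build one infinite list of probes, each with its own seed. Let $M_k$ be the number of probes listed after epoch $k$, and $W_k$ their total weight. At each epoch $k\ge k_0$, append as few probes of length $H_k$ as are needed to ensure

$$W_k-(K+1)M_k\ge L_k.\tag{8}$$

**Requests.** Let $E_i$ count the *exploration* pulls of arm $i$, including those whose outcomes are still hidden. Their outcomes are stored in order and shared by all epochs. A *request* of size $n$ for arm $i$ asks that $E_i\ge n$. It opens after a specified time and then stays open.

> **Algorithm 1.** At each time $t=1,2,\dots$:
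>
> 1. Call arm $i$ *short* if some open request for it exceeds $E_i$.
> 2. If some arm is short, pull the short arm with the smallest $E_i$ and increase $E_i$ by one.
> 3. Otherwise pull $a_k$, where $2^k<t\le2^{k+1}$, and discard the outcome. Use arm 1 if $t\le2^{k_0}$.

### 3.2 Detailed Design

A screened epoch performs the three steps below. A direct epoch sets $S_k=[K]$ and performs only Step III.

**Step I (Forecast).** After time $p_k-KG_k$, open a request of size $G_k$ for every arm. At time $p_k$, split the first $G_k$ stored outcomes of each arm into $q_k$ blocks of size $H_k$. For each $\ell\le q_k$, simulate each of the first $M_k$ probes with a new seed, every probe reading the arms' $\ell$-th blocks from their beginning. Record the total number of simulated pulls of arm $i$. Let $\widehat d_{i,k}$ be the average of these $q_k$ totals.

**Purpose.** The probes are sequential, but their samples must be ordered in advance. This step predicts their demand.

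**Step II (Shortlist).** After time $u_k-KF_k$, open a request of size $n_{i,k}=\lceil\widehat d_{i,k}\rceil+2M_k$ for each arm $i$. At time $u_k$, run the first $M_k$ probes one after another with their own seeds. The run starts at the beginning of the stored sequences, and each simulated pull consumes the next unread outcome of its arm. If the run needs more than $n_{i,k}$ outcomes of some arm $i$, set $S_k=[K]$. Otherwise, let $S_k$ be the set of arms whose votes have total weight at least $M_k$. This set is nonempty by (8).

**Purpose.** The shortlist misses all optimal arms with probability $o(2^{-k})$, and it rarely contains a suboptimal arm. This step accounts for the leading term of the regret.

**Step III (Comparison).** After time $y_k-KF_k$, open a request of size $F_k$ for every $i\in S_k$. At time $y_k$, split the first $F_k$ stored rewards of each such arm into $16k+1$ blocks of size $H_k$, and let $\widetilde\mu_{i,k}$ be the median of the block averages. Set $a_k=\arg\max_{i\in S_k}\widetilde\mu_{i,k}$.

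**Purpose.** The comparison resolves any remaining ambiguity. It incurs no regret when all shortlisted arms are optimal.

## 4 Main Results

### 4.1 Upper Bound

**Theorem 2 (Regret).** *Let $\pi$ be any sequential policy, and let the grid $\mathcal T$ and the scale $f$ satisfy $\rho_f(\mathcal T)<\infty$. Then Algorithm 1 runs on $\mathcal T$. On every instance with $c_\pi(\nu)<\infty$, its regret satisfies*

$$\limsup_{T\to\infty}\frac{R_T(\nu)}{f(T)}\le\rho_f(\mathcal T)\,c_\pi(\nu).$$

### 4.2 Lower Bound

**Theorem 3.** *Let $\mathcal M$ be convex, $\mathcal T$ any grid and $f$ any scale. Every consistent policy that runs on $\mathcal T$ satisfies, for every $\nu\in\mathcal M$,*

$$\limsup_{T\to\infty}\frac{R_T(\nu)}{f(T)}\ge\rho_f(\mathcal T)\,C(\nu).$$

*If $\mathcal M$ is also attainable and $\rho_f(\mathcal T)<\infty$, a single consistent policy on $\mathcal T$ achieves equality at every $\nu\in\mathcal M$.*

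The two-step ratio has the following explanation. Suppose the data up to $t_j$ make arm 1 look clearly best. A policy with logarithmic regret then schedules only $O(\log t_{j+1})$ pulls of the other arms in the next batch. If the data were misleading and the truth is a near tie, these pulls cannot identify the better arm, and the policy risks linear regret until $t_{j+2}$. So misleading data at time $t_j$ must already have probability roughly $1/t_{j+2}$ or less.

**Theorem 4 (Batch Complexity).** *Let $\mathcal M$ be convex and attainable, with $C$ not identically zero.*

1. *An asymptotically optimal policy exists on $\mathcal T$ if and only if $\log t_{j+1}/\log t_j\to1$. Given a budget $\beta$, some such grid has $B(T)\le\beta(T)$ for all large $T$ if and only if $\beta(T)/\log\log T\to\infty$.*
2. *Let $b>0$. If $B(T)\le(b+o(1))\log\log T$, every consistent policy on $\mathcal T$ has rate at least $e^{2/b}C(\nu)$ at every $\nu$. One such grid and policy attain this rate at every $\nu$.*
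3. *Let $p>1$. Regret $O(\log^pT)$ on all instances requires $B(T)\ge(1-o(1))\log\log\log T/\log p$. It is achievable with $B(T)\sim\log\log\log T/\log p$.*
4. *A consistent policy exists on $\mathcal T$ if and only if $\log\log t_{j+1}=o(\log t_j)$. This requires $B(T)\ge\log^*T-O(1)$, and it is achievable with $B(T)\le\log^*T+O(1)$.*

**Comparison with Previous Work.** For regular exponential families, part 1 strengthens both the upper and the lower bound of Jin et al. (2021) and closes the gap between them. For example, $\log\log T\cdot\log^*T$ batches suffice. Neither bounded variance nor a unique best arm is needed. Their lower-bound argument looks one batch ahead, which corresponds to the factor $\theta_1$. On the doubling grid $t_j=2^{2^j}$ that factor is $2$, whereas the true factor is $4$.

**Remark.** Convexity cannot simply be dropped from Theorem 3. Let arm 1 always pay $1/4$, and let arm 2 pay $0$ under $\nu$ and be Bernoulli$(1/2)$ under $\lambda$. For $\mathcal M=\{\nu,\lambda\}$ we have $C(\nu)=1/(4\log2)$. On the grid $t_j=2^{2^j}$, play arm 1, but for $j\ge2$ use the last steps of batch $j$ to bring $N_2$ to $2^{j+1}+j$. Switch permanently to arm 2 once a reward of $1$ is revealed. Under $\lambda$, batch $j+1$ has regret at most $2^{-j}$. Under $\nu$, the rate is $2C(\nu)$, although $\rho_{\log}=4$.

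## 5 Theoretical Analysis

This section derives Theorem 4 from Theorems 2 and 3, and then proves Theorem 2. Appendix B proves Theorem 3.

### 5.1 Analysis of Batch Complexity

*Proof of Theorem 4.* If $\rho_{\log}<\infty$, then $\theta_2\le\rho_{\log}$ gives $\log\log t_{j+2}-\log\log t_j\le\log\rho_{\log}+o(1)$. Summing over $j$ and using $T\le t_{B(T)}$, we get

$$\log\log T\le\big(\tfrac12\log\rho_{\log}+o(1)\big)B(T).\tag{9}$$

*Part 1.* By Theorem 3, asymptotic optimality is possible exactly when $\rho_{\log}=1$. By Proposition 1(3), this is equivalent to $\theta_1=1$. In that case (9) gives $B(T)/\log\log T\to\infty$.

Conversely, suppose that $g(x)=\inf_{T\ge x}\beta(T)/\log\log T$ tends to infinity. Choose $t_1\ge3$ with $g(t_1)>0$, and set $t_{j+1}=\lceil t_j^{\exp(2/g(t_j))}\rceil$. Then $\theta_1=1$. Each step that starts below $T$ increases $\log\log t_j$ by at least $2/g(T)$. Hence $B(T)\le2+\beta(T)/2\le\beta(T)$ for large $T$.

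*Part 2.* Inequality (9) forces $\rho_{\log}\ge e^{2/b}$. The grid $\{\lceil\exp(e^{j/b})\rceil:j\ge1\}$ meets the budget and has $\rho_{\log}=e^{2/b}$ by Proposition 1(3). Both claims follow from Theorem 3.

*Part 3.* Take $f=\log^p$. A policy with regret $O(f)$ on all instances is consistent, so Theorem 3 forces $\rho_f<\infty$. By Proposition 1(2), $\log\log t_{j+1}\le(p+o(1))\log\log t_j$. Thus $\log\log\log t_j\le(\log p+o(1))j$, which is the lower bound.

For the upper bound, take $t_1$ large and $t_{j+1}=\lceil\exp(\log^pt_j/\log\log t_j)\rceil$. Then $\log\log\log t_j\sim j\log p$ and $\rho_f=0$, so Theorem 2 applies.

*Part 4.* Consider a consistent policy and an instance with $C(\nu)>0$. By Proposition 1(1), $R_T(\nu)$ is bounded by a scale $f$. Theorem 3 gives $\rho_f<\infty$, so $\log t_{j+1}=O(f(t_j))=t_j^{o(1)}$.

Conversely, suppose $\log t_{j+1}=t_j^{o(1)}$. The function equal to $\log^2t_{j+1}$ on $[t_j,t_{j+1})$ is then bounded by a scale $f$. For this scale $\rho_f=0$, and Theorem 2 yields a consistent policy.

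The condition implies $t_{j+1}\le e^{t_j}$ for large $j$, so $\log^*T\le B(T)+O(1)$. It holds for $t_{j+1}=\lceil\exp\exp\sqrt{\log t_j}\rceil$ with $t_1$ large. On this grid, $x_j=\frac14\log\log t_j$ satisfies $x_{j+1}\ge\frac14e^{2x_j}\ge e^{x_j}$. Therefore $B(T)\le\log^*T+O(1)$. $\square$

### 5.2 Analysis of Regret

Fix $\nu$ with $c:=c_\pi(\nu)<\infty$, and write $\mathcal O=\mathcal O(\nu)$. We may assume $\mathcal O\ne[K]$, since otherwise the regret is zero. Implied constants may depend on $\nu$ and on the inputs.

Generate the exploration outcomes of each arm in advance as an infinite i.i.d. sequence, and use separate sequences for the other pulls. This does not change the law of the interaction (Lattimore & Szepesvári, 2020, Section 4.6). The estimates $\widetilde\mu_{i,k}$ are then defined for all arms, whether shortlisted or not.

The *ideal run* executes the whole list of probes on these infinite sequences, as in Step II. Each probe has its own seed and consumes unread outcomes, so the probes are independent runs of $\pi$ on $\nu$. Let $h_m$ and $V_m$ be the length and vote of probe $m$. Let $D_{i,k}$ be the number of pulls of arm $i$ by the first $M_k$ probes, and put $d_{i,k}=\mathbb ED_{i,k}$. For screened $k$, define

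$$\mathcal B_k=\big\{\exists i:\ |\widehat d_{i,k}-d_{i,k}|>M_k\ \text{ or }\ D_{i,k}>d_{i,k}+M_k\big\}.$$

*Proof of Theorem 2.* We use Lemmas 5–9 below. Lemma 6 shows that the algorithm runs on $\mathcal T$. By Lemma 9, the pulls in line 3 of Algorithm 1 have total expected regret at most

$$\max_i\Delta_i\cdot\Big(2^{k_0}+\sum_{k\ge k_0}2^k\,\mathbb P(a_k\notin\mathcal O)\Big)<\infty .$$

It remains to bound the exploration pulls. The counter $E_i$ at time $T$ is at most the largest request for arm $i$ opened by then. By (7), a request with deadline $\tau$ opens after time $\tau/2$. So only requests with deadline at most $2T$ matter. They are of three kinds.

*Step I, and Step III of direct epochs.* Fix $\epsilon>0$. By (6), all but finitely many of these requests have size at most $\epsilon f(\tau)\le\epsilon f(2T)$. Their maximum is therefore deterministically $o(f(T))$.

*Step III of screened epochs.* For $i\notin\mathcal O$, Lemma 8 bounds the expected sum of all these requests by $\sum_kF_k\,\mathbb P(i\in S_k)=\sum_kO(k^{-4})<\infty$.

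*Step II.* Since $n_{i,k}\le F_k$ by Lemma 5, we have $n_{i,k}\le d_{i,k}+3M_k+1+F_k\mathbb 1(\mathcal B_k)$. Lemma 7 gives $\sum_kF_k\mathbb P(\mathcal B_k)<\infty$.

Let $\bar k=\bar k(T)$ be the last screened epoch with $u_k\le2T$. Both $d_{i,k}$ and $M_k$ are nondecreasing in $k$, so the three bounds give

$$R_T\le\sum_i\Delta_i\,(d_{i,\bar k}+3M_{\bar k})+o(f(T)).$$

If there are only finitely many screened epochs, the sum is bounded or absent, and $R_T=o(f(T))$. Otherwise $\bar k\to\infty$, and Lemma 5 and (4) give

$$R_T\le(c+o(1))L_{\bar k}+o(f(T))\le(c+o(1))(\rho+1/\kappa_{\bar k})f(2T)+o(f(T)).$$

The theorem follows because $f(2T)\sim f(T)$. $\square$

**Lemma 5.** *We have $L_k/H_k\le M_k\le k$ and $n_{i,k}\le F_k$. Moreover, $M_k=o(L_k)$ and $\sum_i\Delta_id_{i,k}\le(c+o(1))L_k$.*

*Proof.* Each of the first $M_k$ probes contributes between $1$ and $H_k$ to the left side of (8). That side was below $L_k$ before the last of them was appended. Hence $L_k/H_k\le M_k<L_k+1\le k$, and

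$$L_k\le W_k-(K+1)M_k<L_k+H_k .$$

Since $\widehat d_{i,k}\le M_kH_k$, we get $n_{i,k}\le3kH_k\le F_k$.

Each epoch appends finitely many probes and $M_k\to\infty$, so $h_m\to\infty$ and $w(h_m)\to\infty$. Thus $M_k=o(W_k)$, and the display gives $W_k\sim L_k$. Finally, $R_h^\pi(\nu)\le(c+o(1))w(h)$ as $h\to\infty$, so

$$\sum_i\Delta_id_{i,k}=\sum_{m\le M_k}R^\pi_{h_m}(\nu)\le(c+o(1))W_k.\qquad\square$$

**Lemma 6.** *Every request is met by its deadline, and Algorithm 1 runs on $\mathcal T$.*

*Proof.* The deadlines tend to infinity, so only finitely many requests are open at any time. While a request of size at most $n$ is open and unmet, each step increases a counter that is below $n$. The request is therefore met within $Kn$ steps, whatever other requests are open. We apply this with $n=G_k$ in Step I and with $n=F_k$ in Steps II and III.

All deadlines are grid points, so the requested outcomes are visible when they are used. By (7),

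$$p_k\le u_k-KF_k,\qquad u_k\le y_k-KF_k,$$

for screened $k$, and $y_k\le2^k$ for all $k$. By induction on time, every data-dependent request and every $a_k$ is thus computed at a grid point before it first affects an action. $\square$

**Lemma 7.** *For screened $k$, $\mathbb P(\mathcal B_k)=O(k^{-6})$. Outside $\mathcal B_k$, the run in Step II completes.*

*Proof.* The $q_k$ totals in Step I are independent, lie in $[0,M_kH_k]$, and have mean $d_{i,k}$. The variable $D_{i,k}$ is a sum of $M_k$ independent terms in $[0,H_k]$. Hoeffding's inequality, Lemma 5 and (5) give

$$\mathbb P(|\widehat d_{i,k}-d_{i,k}|>M_k)\le2e^{-2q_k/H_k^2}\le2k^{-6},$$

$$\mathbb P(D_{i,k}>d_{i,k}+M_k)\le e^{-2M_k/H_k^2}\le e^{-k^{5/8}}.$$

Outside $\mathcal B_k$ we have $D_{i,k}\le d_{i,k}+M_k\le n_{i,k}$ for all $i$. $\square$

**Lemma 8.** *For screened $k$, $\mathbb P(S_k\not\subseteq\mathcal O)=O(k^{-6})$ and $\mathbb P(S_k\cap\mathcal O=\emptyset)=O(2^{-k}k^{-6})$.*

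*Proof.* A probe of length $h$ pulls the arm it votes for at least $h/K$ times. By Markov's inequality, for all large $m$,

$$\mathbb P(V_m\notin\mathcal O)\le\frac{KR^\pi_{h_m}(\nu)}{h_m\Delta_{\min}}\le\frac{\log^2h_m}{h_m}=e^{-w(h_m)}.$$

Hence $\mathbb E\exp(w(h_m)\mathbb 1\{V_m\notin\mathcal O\})\le2$ for all but finitely many $m$. Let $Y_k=\sum_{m\le M_k}w(h_m)\mathbb 1\{V_m\notin\mathcal O\}$. Independence gives $\mathbb Ee^{Y_k}=O(2^{M_k})$. Since $M_k\ge k^{7/8}\log2$, we obtain, uniformly in $x\ge0$,

$$\mathbb P(Y_k\ge M_k+x)=O\big((2/e)^{M_k}e^{-x}\big)=O(k^{-6}e^{-x}).\tag{10}$$

Whenever the run in Step II completes, it agrees with the ideal run. So if $S_k\not\subseteq\mathcal O$, then either $\mathcal B_k$ occurs or $Y_k\ge M_k$. Lemma 7 and (10) prove the first claim.

If $S_k\cap\mathcal O=\emptyset$, then $S_k\ne[K]$, so the run completed and each optimal arm received weight less than $M_k$. By (8), $Y_k\ge W_k-KM_k\ge M_k+L_k$. The second claim is (10) with $x=L_k$. $\square$

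**Lemma 9.** $\sum_{k\ge k_0}2^k\,\mathbb P(a_k\notin\mathcal O)<\infty$.

*Proof.* Since $H_k\to\infty$, the weak law of large numbers applies to the blocks of Step III. For large $k$, each block average is at distance at least $\Delta_{\min}/2$ from its mean with probability at most $1/4$. The median can be that far away only if at least half of the block averages are. By Hoeffding's inequality,

$$\mathbb P(|\widetilde\mu_{i,k}-\mu_i|\ge\Delta_{\min}/2)\le e^{-(16k+1)/8}\le e^{-2k}.$$

If none of these $K$ events occurs and $S_k$ meets $\mathcal O$, then $a_k\in\mathcal O$. In a direct epoch $S_k$ always meets $\mathcal O$. With Lemma 8, this gives $\mathbb P(a_k\notin\mathcal O)\le Ke^{-2k}+O(2^{-k}k^{-6})$ for all large $k$. $\square$

## 6 Conclusion

In a convex attainable model, the optimal anytime regret on a static grid has leading constant $\rho_f(\mathcal T)\,C(\nu)$, with one factor depending on the grid and the other on the instance. This determines the batch complexity from consistency up to asymptotic optimality. The results are asymptotic for each fixed instance and concern deterministic grids. Our probes lengthen very slowly, and we make no claim about performance at moderate horizons.

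## A Properties of Scales and Grids

*Proof of Proposition 1.* (1) Since $\log f(2^{n+1})-\log f(2^n)\to0$, we have $\log f(2^n)=o(n)$. Monotonicity then gives $f(T)=T^{o(1)}$.

Now let $g(T)=O(T^\epsilon)$ for all $\epsilon>0$. We may assume $g(T)\ge\max\{1,\log T\}$. For $x\ge0$, set

$$\psi(x)=\inf_{\epsilon>0}\Big(\epsilon x+\log\sup_{n\ge1}n^{-\epsilon}g(n)\Big).$$

This function is concave, nondecreasing and $o(x)$, so $\psi(x+\log2)-\psi(x)\to0$. Also $\psi(\log T)\ge\log g(T)$. Hence $f(T)=e^{\psi(\log T)}$, with $f(0)=1$, is a scale that bounds $g$.

(2) Take $\kappa=1$ in (3). For large $z$, either $\log z<f(y(z))$, or $\log z\le(\rho_f+1)f(u_1(z))\le(\rho_f+1)f(y(z))$. Choosing $z=t_{j+1}-1$ gives the bound on $\log t_{j+1}$. If $\log t_{j+1}=o(f(t_j))$, then for each $\kappa$ the indicator in (3) is eventually zero.

(3) For $f=\log$ and $z\ge3$, the indicator equals one. At $z=t_{j+2}-1$ we have $y(z)=t_{j+1}$ and $u_\kappa(z)\le t_j$. So $\rho_{\log}\ge\theta_2$, and clearly $\theta_2\ge\theta_1\ge1$.

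If $\theta_1<\infty$, then $\log x\le(\theta_1+o(1))\log\lfloor x\rfloor_{\mathcal T}$ as $x\to\infty$. Applying this to $x=z$ and then to $x=y(z)-\kappa\log z\sim y(z)$ gives $\rho_{\log}\le\theta_1^2$.

For the last claim we may assume $\theta_2<\infty$. For fixed $\kappa$ and large $j$, the spacing condition gives $t_{j+1}-t_j\ge\kappa\log t_{j+2}$. Then $u_\kappa(z)=t_j$ for all $z\in[t_{j+1},t_{j+2})$, so $\rho_{\log}\le\theta_2$. $\square$

## B Proof of the Lower Bound

We first replace an arbitrary alternative by two almost indistinguishable instances on opposite sides of a tie.

**Lemma 10.** *Let $\mathcal M$ be convex, $\nu\in\mathcal M$, $\mathcal O=\mathcal O(\nu)$, $\lambda\in\mathrm{Alt}(\nu)$ and $\eta>0$. There exist $\lambda',\lambda''\in\mathcal M$ that agree with $\nu$ on the arms in $\mathcal O$ and satisfy the following.*

1. *$\mathcal O(\lambda')=\mathcal O$ and $\mathcal O(\lambda'')\cap\mathcal O=\emptyset$.*
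2. *For each $i$, $\mathrm{KL}(\nu_i,\lambda'_i)$ is finite and at most $\mathrm{KL}(\nu_i,\lambda_i)$.*
3. *For each $i$, the laws $\lambda_i'$ and $\lambda_i''$ are equivalent, and $|\log(d\lambda''_i/d\lambda'_i)|$ has expectation at most $\eta$ under both $\nu_i$ and $\lambda'_i$.*

*Proof.* Join $\nu^0=\nu$ to $\nu^1=\lambda$ by a path $\nu^s$ in $\mathcal M$. Use mixtures under (C1), and linear interpolation of the means under (C2). The arms in $\mathcal O$ do not change, and all means are affine in $s$.

The largest mean outside $\mathcal O$ is a continuous convex function of $s$. It is below $\mu^*(\nu)$ at $s=0$ and above it at $s=1$. So there is $s_0\in(0,1)$ such that it is below $\mu^*(\nu)$ for $s<s_0$ and above it for $s>s_0$. Put $\lambda'=\nu^{s_0-\delta}$ and $\lambda''=\nu^{s_0+\delta}$ for small $\delta>0$. Property 1 holds.

Under (C1), convexity of KL and the bound $\nu_i^s\ge(1-s)\nu_i$ give

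$$\mathrm{KL}(\nu_i,\nu_i^s)\le\min\{s\,\mathrm{KL}(\nu_i,\lambda_i),\ -\log(1-s)\}.$$

The density $d\lambda_i''/d\lambda_i'$ lies between $\frac{1-s_0-\delta}{1-s_0+\delta}$ and $\frac{s_0+\delta}{s_0-\delta}$. Both bounds tend to $1$ as $\delta\to0$.

Under (C2), $\mathrm{kl}(\mu_i,x)$ is finite and increases as $x$ moves away from $\mu_i$. The function $\log(d\lambda_i''/d\lambda_i')$ is affine in the outcome, with coefficients that tend to $0$ as $\delta\to0$. The first absolute moments of $\nu_i^s$ are bounded over $s\in[0,1]$.

In both cases, properties 2 and 3 hold for small $\delta$. $\square$

*Proof of Theorem 3.* The equality statement follows from the inequality and Theorem 2, applied to an asymptotically optimal $\pi$. The resulting policy is consistent because $f(T)=T^{o(1)}$.

For the inequality, we may assume that $C(\nu)>0$, that $\rho_f>0$, and that $R_T(\nu)\le\Gamma f(T)$ for some constant $\Gamma$ and all $T$. Write $\mathcal O=\mathcal O(\nu)$. Since $C(\nu)>0$, we have $\mathcal O\ne[K]$.

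**Choice of times.** Fix $\kappa$ for which the limit superior in (3), denoted $\rho_{f,\kappa}$, is positive. Write $y=y(z)$ and $u=u_\kappa(z)$. Let $z\to\infty$ along a sequence on which

$$f(y)\le\kappa\log z\qquad\text{and}\qquad\frac{\log z}{f(u)}\to\rho_{f,\kappa}.$$

Let $v$ be the first grid point after $u$. For large $z$,

$$u<v\le y\le z,\qquad y-v\le\kappa\log z,\qquad R_u(\nu)\le R_v(\nu)\le\Gamma\kappa\log z.\tag{11}$$

After passing to a subsequence, $\mathbb E_\nu N_i(u)/\log z\to x_i<\infty$ for every $i\notin\mathcal O$. We show that $x$ is feasible in (2). Fix $\lambda\in\mathrm{Alt}(\nu)$ and $\eta>0$, and take $\lambda',\lambda''$ from Lemma 10.

**A test with small error.** Let $P'$ and $P''$ be the laws of the seed and the first $y$ outcomes under $\lambda'$ and $\lambda''$. These data determine $A_1,\dots,A_z$, and hence the event

$$\mathcal E=\Big\{\sum_{i\in\mathcal O}N_i(z)\ge z/2\Big\}.$$

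By property 1, Markov's inequality and consistency,

$$P'(\mathcal E^c)+P''(\mathcal E)\le\frac{2R_z(\lambda')}{z\,\Delta_{\min}(\lambda')}+\frac{2R_z(\lambda'')}{z\,\Delta_{\min}(\lambda'')}\le z^{-1+o(1)}.\tag{12}$$

**A hybrid law.** Let $Q$ be the law of the same data when the outcome at time $t$ is drawn from $\nu_{A_t}$ for $t\le u$, and from $\lambda'_{A_t}$ for $u<t\le y$. Properties 2 and 3 show that $Q\ll P'$ and that $P'$ and $P''$ are equivalent. Put $\phi=dQ/dP'$ and $g=dP''/dP'$. Jensen's inequality gives

$$P'(\mathcal E^c)+P''(\mathcal E)\ge\mathbb E_{P'}\min\{1,g\}\ge\mathbb E_Q\frac{\min\{1,g\}}{\phi}\ge\exp\big(-\mathbb E_Q\log\phi-\mathbb E_Q|\log g|\big).\tag{13}$$

By the chain rule,

$$\mathbb E_Q\log\phi=\sum_{i\notin\mathcal O}\mathbb E_\nu[N_i(u)]\,\mathrm{KL}(\nu_i,\lambda_i').\tag{14}$$

The variable $\log g$ is the sum of the log-likelihood ratios of the individual outcomes. Pulls of arms in $\mathcal O$ contribute zero. By property 3, every other pull contributes at most $\eta$ in conditional expected absolute value under $Q$.

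The actions up to time $v$ depend only on the seed and the first $u$ outcomes. They therefore have the same law under $Q$ as under $\nu$. Using (11),

$$\mathbb E_Q|\log g|\le\eta\Big(\frac{R_v(\nu)}{\Delta_{\min}(\nu)}+y-v\Big)\le\eta\,\Gamma'\log z,\qquad\Gamma'=\kappa\Big(\frac{\Gamma}{\Delta_{\min}(\nu)}+1\Big).\tag{15}$$

**Feasibility and conclusion.** Combine (12)–(15), take logarithms, divide by $\log z$, and pass to the limit. The divergences in (14) are finite, so property 2 gives

$$\sum_{i\notin\mathcal O}x_i\,\mathrm{KL}(\nu_i,\lambda_i)\ge\sum_{i\notin\mathcal O}x_i\,\mathrm{KL}(\nu_i,\lambda'_i)\ge1-\eta\,\Gamma'.$$

Neither $x$ nor $\Gamma'$ depends on $\eta$ or $\lambda$. Letting $\eta\to0$ shows that $x$ is feasible. Therefore

$$\frac{R_u(\nu)}{\log z}\to\sum_{i\notin\mathcal O}\Delta_ix_i\ge C(\nu)>0 .$$

In particular $u\to\infty$ along the sequence, and

$$\limsup_{T\to\infty}\frac{R_T(\nu)}{f(T)}\ge\lim\frac{R_u(\nu)}{\log z}\cdot\frac{\log z}{f(u)}\ge\rho_{f,\kappa}\,C(\nu).$$

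Taking the supremum over $\kappa$ proves the theorem. $\square$
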